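# Computational Limits of Fitting a Utility to Stochastically Revealed Preference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\delta$-corruption model of Birge, Li and Sun, budget-constrained customers with linear utilities choose among $n$ products, and a $1-\delta$ share of them have the same utility. With unlimited computation, nearly linearly many observations yield a utility vector that explains a $1-\delta-o(1)$ share of future purchases. We show that almost none of this guarantee survives efficient computation when $\delta$ is near $1/2$ and the price distribution is worst-case. Our bounds concern estimators that output a utility, with products of nonpositive utility predicted to be unbought.

With just two equally frequent customer types, no quasi-polynomial-time estimator guarantees accuracy $\exp(-\sqrt{\log n}/(\log\log n)^3)$, unless NP has randomized quasi-polynomial-time algorithms. If the shares are $(1\pm h)/2$, the same holds for up to $n^{1-\gamma}/h^2$ observations, for any fixed $\gamma>0$, unless NP has quasi-polynomial-size circuits. The main step is a hardness gap of the same order for finding acyclic sets in digraphs that split into two acyclic sets.

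## 1 Introduction

Learning from revealed preference asks for a utility function that accounts for observed purchases and predicts new ones. Birge, Li and Sun (2022) let the utility vary at random across customers. In their $\delta$-corruption model, a customer has utility $u^*$ with probability $1-\delta$ and an arbitrarily distributed utility otherwise. Their Theorem 2 shows, for every $\delta$, that maximizing a margin objective over $T$ observations gives accuracy $1-\delta-\tilde O(T^{-1/4})$, with factors depending on $n$ and the instance. They optimize by simulated annealing, see performance fall as $n$ grows, and suggest that a curse of dimensionality may be inherent.

We ask how much of this guarantee an efficient algorithm can keep. Write
$$\epsilon_n=\exp\left(-\frac{\sqrt{\log n}}{(\log\log n)^3}\right),$$
which vanishes faster than every power of $1/\log n$. Under standard complexity assumptions, and for worst-case continuous prices, we prove two lower bounds for estimators that output a utility. With two equally frequent types, either true utility has accuracy at least $1/2$, yet accuracy $\epsilon_n$ is out of reach. If one type leads by $h$, accuracy $\epsilon_n$ still requires about $n/h^2$ observations, although about $n$ suffice statistically. In the other direction, accuracy about $1/(2n)$ is attainable in polynomial time for two types.

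**Related Literature:** Two lines of work are relevant.

Learning-based: For a common linear utility, Balcan et al. (2014) give efficient algorithms and tight sample bounds. Fatemi et al. (2026) give tight bounds for noiseless inverse optimization. Oki and Sakaue (2026) and Cai et al. (2026) tolerate corruption online, with regret measured in objective value. Diakonikolas et al. (2025) prove statistical query lower bounds for noisy multiclass linear classification, which has different hypotheses and noise. Our results are representation-dependent, in the tradition of Pitt and Valiant (1988).

Complexity-based: Splitting purchase data between two rational consumers amounts to splitting a digraph into two acyclic sets, which is NP-complete (Deb 2010; Talla Nobibon et al. 2012). Without a two-type promise, the largest rationalizable subset is hard to approximate (Smeulders et al. 2014). With the promise, Chalermsook et al. (2026) partition an $N$-vertex digraph into $2\sqrt N$ acyclic sets in polynomial time. The strongest published lower bound we know for that problem rules out three sets (Klingelhoefer and Newman 2023). We rule out $1/\epsilon_N$ sets, assuming NP has no quasi-polynomial-time algorithms.

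For comparison, OpenAI (2026) obtains every constant gap for independent sets in three-colorable graphs, which corresponds to three acyclic classes. Huang (2015) obtains a gap of $2^{(\log N)^{1/10-o(1)}}$ for two-colorable hypergraphs. Neither statement supplies the two acyclic classes needed here.

Section 2 fixes the model. Sections 3 and 4 treat equal and unequal shares. Section 5 gives the algorithm and discusses the scope of the results. Proofs are in the appendices.

## 2 Model Setup

A customer with utility $u\in\mathbb R^n$, facing positive prices $a$ and budget $b$, solves
$$\mathrm{LP}(u,a,b):\qquad \max_x\ u^\top x\quad\text{s.t.}\quad a^\top x\le b,\quad x\in[0,1]^n .$$
We say that $u$ *explains* $(x,a,b)$ if $x$ solves this program and $x_i=0$ whenever $u_i\le0$. The learner sees $T$ independent observations $(x_t,a_t,b_t)$. Each is explained by a hidden utility $u_t$ drawn independently of $(a_t,b_t)$. Let $\mathrm{Acc}(u)$ be the probability that $u$ explains a fresh observation. It is invariant under positive scaling, so we do not normalize $u$.

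Birge, Li and Sun impose the condition on nonpositive coordinates on the customers when proving their Theorem 2, and their margin objective enforces it. Their accuracy itself asks only for optimality. The two accuracies agree whenever $u$ has no zero coordinate. Our lower bounds need the stricter version: otherwise $-e_i$, which is indifferent to all but one product, would be credited with every observation having $x_i=0$.

The following standard estimate is our benchmark.

**Proposition 1.** *In the $\delta$-corruption model with any price distribution, let $\hat u$ explain the largest number of observations. With probability at least $1-1/T$,*
$$\mathrm{Acc}(\hat u)\ge 1-\delta-O\left(\sqrt{n\log(nT)/T}\right).$$

The lower bounds hold already for the following markets.

**Assumption 1 (two types with advantage $h\in[0,1]$).**

- There are $u^+,u^-\in[1,2]^n$ such that $u_t=u^\pm$ with probability $(1\pm h)/2$.
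- The pair $(a,b)$ is independent of the type and has a bounded density.
- All prices lie in $[1/5,1]$.

Such a market is $\delta$-corrupted for every $\delta\ge(1-h)/2$, and it meets the hypotheses of Theorem 2 of Birge, Li and Sun. The density bound in our examples is exponential in $n$. We therefore compare with Proposition 1, which does not depend on it.

An *estimator* is a randomized algorithm that reads observations to a finite precision of its choice and outputs a rational vector $\hat u$. Its running time, measured in $n$, includes reading the data. *Quasi-polynomial* means $\exp((\log n)^{O(1)})$. An estimator *guarantees accuracy $\epsilon$* on a class of markets if, for all large $n$, $\mathbb E[\mathrm{Acc}(\hat u)]\ge\epsilon$ on every market in the class. Logarithms are natural.

**The challenge of the problem.** Hardness for a fixed dataset does not transfer directly. Types are independent of prices, so a reduction must produce the purchases of *both* types at every price without knowing either utility. It must also do so essentially exactly, since an estimator with many observations could detect a small defective part of the market.

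## 3 Balanced Setting

**Theorem 1.** *Consider the markets of Assumption 1 with $h=0$.*

1. *If a quasi-polynomial-time estimator guarantees accuracy $\epsilon_n$, then NP has randomized quasi-polynomial-time algorithms.*
2. *If a polynomial-time estimator guarantees some constant accuracy $\epsilon>0$, then $\mathrm{NP}=\mathrm{RP}$.*

Thus, for $\delta\in[1/2,1)$, no constant fraction of the benchmark $1-\delta$ can be guaranteed in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

The theorem rests on a statement about *oriented graphs*, that is, digraphs without loops or opposite arcs. A vertex set is *acyclic* if it contains no directed cycle. Its *density* is its share of the vertices.

**Theorem 2.** *Given a 3-CNF formula $\varphi$ of bit length $s$ and an integer $d\ge2$, one can construct in time*
$$\exp\left(O\big(d(d+\log s)\log^5 d\big)\right)$$
*an oriented graph $G$ with at least $s$ vertices such that:*

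1. *if $\varphi$ is satisfiable, the vertices split into two acyclic sets;*
2. *otherwise, every acyclic set has density less than $e^{-d}$.*

Taking $d\approx\log s$ gives the gap $\epsilon_N$. A vertex of $G$ is a sequence of about $d\log^2d$ blocks. A satisfying assignment gives each block a bit and a height. The parity of the bits splits the vertices, and the lexicographic order of the heights sorts each class. Conversely, a set of density $e^{-d}$ has entropy deficit at most $d$, so some block is nearly unconstrained. In that block the set defines short lists of candidate values, and a constraint missed by the lists closes a cycle.

We next turn a graph into a market. Let $G$ have $N$ vertices, fix $k\ge1$, and put $K=2k-1$ and $\rho=1/(4N+4)$. The products are $K$ copies of each arc and $3KN$ *fillers* for each vertex, so $N\le n\le4KN^2$. Generate an observation as follows, with independent draws.

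1. Pick a uniform vertex $v$. Its fillers and the copies of its incident arcs are *on sale*.
2. Draw sale prices uniformly from $[1/5,(1+\rho)/5]$ and other prices uniformly from $[3/4,1]$. Draw $b$ uniformly from $[KN/4,KN/2]$.
3. Choose between two bundles by a fair coin. The *out-bundle* buys all copies of the arcs leaving $v$, and the *in-bundle* buys all copies of the arcs entering $v$. Each spends the remaining budget on the fillers of $v$, cheapest first.

The arc copies in either bundle cost less than $KN/4$, and the fillers cost more than $KN/2$. Hence the budget always runs out among the fillers. Call this law $\mathcal L_G$, and write $\mathrm{Acc}_G$ for accuracy under it.

**Lemma 1.**

1. *If $G$ splits into two acyclic sets, there are $u^\pm\in[1,2]^n$ such that, at each vertex, one buys the out-bundle and the other buys the in-bundle almost surely. In particular, $\mathcal L_G$ satisfies Assumption 1 with $h=0$.*
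2. *For every $G$ and rational $u$, one can compute in polynomial time an acyclic set of density at least $\mathrm{Acc}_G(u)-2^{-k}$.*

The two types rank the products in opposite orders. This is the reversal symmetry of the betweenness problem (see Chor and Sudan 1998), and it lets us sample without knowing the partition.

For a fixed dataset, Theorem 2 also applies to arbitrary increasing utilities. Here we use the familiar encoding of digraphs as purchase data (Deb and Pai 2014; Boodaghians and Vetta 2015).

**Corollary 1.** *Unless NP has quasi-polynomial-time algorithms, no deterministic quasi-polynomial-time algorithm distinguishes the following datasets of $n$ observations on $n$ products:*

1. *two linear utilities together explain all observations;*
2. *every strictly increasing utility function makes fewer than $\epsilon_n n$ of the observed bundles optimal.*

## 4 Strict-Majority Case

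When $h>0$, the vector $u^+$ is a true majority preference. The next result shows that efficient estimators need many observations to benefit from this.

**Theorem 3.** *Fix $\gamma\in(0,1)$, and let $h=h(n)\in[0,1]$ and $T=T(n)$ satisfy $h^2T\le n^{1-\gamma}$. Consider estimators that use $T$ observations from the markets of Assumption 1 with advantage $h$.*

1. *If a quasi-polynomial-time estimator guarantees accuracy $\epsilon_n$, then NP has quasi-polynomial-size circuits.*
2. *If a polynomial-time estimator guarantees some constant accuracy $\epsilon>0$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

For example, fix $c\in(0,1)$ and take $h=n^{-c}$ and $T=\lfloor n^{1+c}\rfloor$. Then $\delta<1/2$, and Proposition 1 gives accuracy $1/2-o(1)$. Under the circuit assumption in part 1, no efficient estimator guarantees even $\epsilon_n$ from the same data.

Taking $h=T^{-1/2}$ also limits any improvement of the rate of Birge, Li and Sun. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no estimator running in time $\mathrm{poly}(n,T)$ has expected accuracy $1-\delta-\mathrm{poly}(n)T^{-c}$ uniformly over $\delta<1/2$, for any $c>0$.

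## 5 Computational Aspects and Discussions

With two types and continuous prices, almost every observation has one of two forms. Either it exhausts the budget and has exactly one fractional coordinate $m$, or it is integral and leaves money unspent. Define its *anchor* to be $m$ in the first case and $0$ in the second.

**Algorithm 1 (weak fitting for two types).**

1. Keep the observations with the most frequent anchor $m$.
2. Give each a box of utility vectors. If $m\ge1$, require $u_m=1$, $u_i\ge a_i/a_m$ when $x_i=1$, and $u_i\le a_i/a_m$ when $x_i=0$. If $m=0$, require $u_i>0$ when $x_i=1$ and $u_i\le0$ when $x_i=0$.
3. Join two observations when their boxes are disjoint, and two-color this graph.
4. Output a common point of the boxes in the larger color class.

**Proposition 2.** *Under Assumption 1, Algorithm 1 uses polynomially many arithmetic operations. With probability at least $1-1/T$, its output has accuracy at least*
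$$\frac1{2n+2}-O\left(\sqrt{n\log(nT)/T}\right).$$

So the threshold $\epsilon_n$ in Theorem 1 cannot be lowered to $o(1/n)$. We do not close the gap between the two. Three remarks describe the scope of the lower bounds.

Simulated annealing: Theorem 1 applies to the annealing algorithm of Birge, Li and Sun with any efficiently implemented proposal and cooling schedule and quasi-polynomially many steps. It establishes a worst-case computational curse of dimensionality. It does not explain their experiments, which use $\delta=0.1$ and simple price distributions. We prove no computational gap for fixed $\delta<1/2$ or for their von Mises–Fisher model.

Nonlinear utility: Theorems 1 and 3 also hold for estimators that output $\sum_i f_i(x_i)$, with each $f_i$ concave and strictly increasing and with rational endpoint values. Put $u_i=f_i(1)-f_i(0)>0$. An optimal bundle with $x_g=1$ and $x_{g'}=0$ satisfies
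$$u_g/a_g\ge f_g'(1^-)/a_g\ge f_{g'}'(0^+)/a_{g'}\ge u_{g'}/a_{g'},$$
and the proof of Lemma 1(2) uses nothing more.

Prediction without a utility: Under $\mathcal L_G$, always predicting the out-bundle is right at least half the time. The hard task is to find a utility that generates good predictions.

## Appendix A. Auxiliary Lemmas

A *label cover* instance is a bipartite graph with a map $\pi_{pw}$ from left labels to right labels on each edge $(p,w)$. A labeling satisfies the edge if $\pi_{pw}$ sends the label of $p$ to the label of $w$.

**Lemma 2 (Label cover).** *For $\beta\in(0,1/2)$, a 3-CNF formula of length $s$ can be converted in time $s^{O(\log(1/\beta))}$ into a left-regular label cover instance with label sets of size $\beta^{-O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $\beta$ fraction.*

*Proof.* This is the PCP theorem (Arora et al. 1998) with parallel repetition (Raz 1998). See Feige (1998) for the regular form. ∎

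For laws $P,U$ on a finite set, with $U$ of full support, write
$$\Delta(Z\mid W)=\mathbb E_P\,\mathrm{KL}(P_{Z\mid W}\,\|\,U_{Z\mid W}).$$

**Lemma 3 (Chain rule and Pinsker's inequality).** *For any functions $Z_1,\dots,Z_r$ on the set,*
$$\sum_l\Delta(Z_l\mid Z_1,\dots,Z_{l-1})\le\mathrm{KL}(P\|U),$$
*and every term is nonnegative. For any laws $P,Q$, $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$.*

*Proof.* See Cover and Thomas (2006), Chapters 2 and 11. ∎

**Lemma 4 (Vapnik–Chervonenkis inequality).** *Suppose a class of events induces at most $H$ subsets on any $T$ points. For $T$ independent, identically distributed samples, all empirical frequencies are within $\eta$ of their probabilities, except with probability $8He^{-T\eta^2/32}$.*

*Proof.* See Devroye et al. (1996), Theorem 12.5. ∎

## Appendix B. Proof of Section 3

### B.1 Key Lemmas for the Proof of Theorem 2

A *constraint* $C$ consists of variables $y_1(C),\dots,y_J(C)$, possibly repeated, and a set $\mathrm{Sat}(C)\subseteq[B]^J$ of permitted values. Lists $\Lambda_y\subseteq[B]$, one per variable, *miss* $C$ if no $\alpha\in\mathrm{Sat}(C)$ has $\alpha_j\in\Lambda_{y_j(C)}$ for all $j$. The next lemma adapts the list arguments of Lund and Yannakakis (1994) and Feige (1998).

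**Lemma 5.** *There is a constant $c_0$ with the following property. Given $\varphi$ and a power of two $B\ge2$, one can construct in time $\exp(O(\log^2B\log s+\log^3B))$ a family $\mathcal C$ of constraints with $J=\lceil c_0\log B\rceil$ such that:*

1. *if $\varphi$ is satisfiable, one assignment satisfies all constraints;*
2. *otherwise, any lists of size at most $B/8$ miss at least half of the constraints.*

*Proof.* Apply Lemma 2 with $\beta=1/(128B)$. There are $R=B^{O(1)}$ left labels; choose $c_0$ so that $2^J\ge4R$. Encode right labels as binary vectors of length $O(\log B)$. Let $\mathcal H$ consist of all affine maps from these vectors to $\mathbb F_2^{\log_2B}\cong[B]$. A uniform $f\in\mathcal H$ has uniform, pairwise independent values, and $\log|\mathcal H|=O(\log^2B)$.

The variables are pairs $(w,f)$, with $w$ a right vertex and $f\in\mathcal H$. Create one constraint for each left vertex $p$ and each sequence $(w_j,f_j)_{j\le J}$ in which all $w_j$ are neighbors of $p$. Its permitted values are
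$$\big(f_j(\pi_{pw_j}(\lambda))\big)_{j\le J},\qquad \lambda\text{ a left label}.$$
The size bound follows. A perfect labeling gives a satisfying assignment by assigning to $(w,f)$ the image under $f$ of the label of $w$.

Now let $\varphi$ be unsatisfiable, and fix lists of size at most $B/8$. Let $A_w$ be the set of right labels $z$ with $\mathbb P_f[f(z)\in\Lambda_{w,f}]\ge1/4$. If $A_w\neq\emptyset$, let $\theta_q$ be the fraction of $A_w$ that $f$ maps to $q$. Pairwise independence gives $\mathbb E\sum_q(\theta_q-1/B)^2\le1/|A_w|$. By Cauchy–Schwarz,
$$\frac14\le\mathbb E\sum_{q\in\Lambda_{w,f}}\theta_q\le\frac18+\sqrt{\frac{B}{8|A_w|}},$$
so $|A_w|\le8B$.

Call $p$ *covered* if some label $\lambda$ has $\pi_{pw}(\lambda)\in A_w$ for at least a quarter of its neighbors $w$. Give each covered vertex such a label, and give each $w$ a random element of $A_w$ when there is one. In expectation this satisfies at least a $1/(32B)$ fraction of the edges at each covered vertex. Hence at most a quarter of the left vertices are covered.

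For an uncovered $p$ and a fixed $\lambda$, a random pair $(w,f)$ has $f(\pi_{pw}(\lambda))\in\Lambda_{w,f}$ with probability at most $1/4+1/4$. A random constraint at $p$ is therefore missed with probability at least $1-R2^{-J}\ge3/4$. In total, at least $9/16$ of the constraints are missed. ∎

Put $M=8JB$. A *state* is a triple $\omega=(C,c,\tau)$ with a constraint $C\in\mathcal C$, weights $c\in[M]^{[J]\times[B]}$, and a clock $\tau\in[M]$. There are three kinds of *moves* $(C,c,\tau)\to(C,c',\tau')$.

- A *wait* has $c'=c$ and $\tau'>\tau$.
- A *drop at $(j,q)$* has $c'(j,q)<c(j,q)$, all other weights unchanged, and $\tau'>\tau$.
- A *reset* has $c'\ge c$ entrywise and $\tau'<\tau$. At least two weights increase, and for every $\alpha\in\mathrm{Sat}(C)$ some weight $(j,\alpha_j)$ increases.

**Lemma 6.** *Let $A$ contain at least half of the states with a given constraint $C$. Prescribe a sequence of $r<2JB$ move types, each a wait or a drop at a specified entry. Then $A$ contains a path with these move types.*

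*Proof.* Fix a move type and a set $A'$ of states with constraint $C$. Call a state of $A'$ *stuck* if it has no move of that type into $A'$.

For a wait, each $c$ has at most one stuck state. For a drop at $(j,q)$, fix all other weights. The remaining $M\times M$ grid has at most one stuck state on each line $c(j,q)+\tau=\text{constant}$. In both cases, at most a $2/M$ fraction of all states with constraint $C$ are stuck.

Set $A_r=A$. Obtain $A_{l-1}$ from $A_l$ by deleting its stuck states for the $l$-th move type. The total loss is at most $2r/M<1/2$, so $A_0\neq\emptyset$. Every state of $A_{l-1}$ has a move of the $l$-th type into $A_l$, which gives the path. ∎

### B.2 Proof of Theorem 2

**Construction.** Let $B\ge2$ be the least power of two with $B\ge2^{13}Jd$, where $J=\lceil c_0\log B\rceil$. Then $B=O(d\log d)$ and $J=O(\log d)$. Take $\mathcal C$ from Lemma 5, and put
$$\eta=\frac1{32J},\qquad D=\frac d{\eta^2}.$$

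A *block* is a triple $X=(\omega,j,S)$ with a state $\omega=(C,c,\tau)$, a pointer $j\in[J]$, and a table $S\in\{0,1\}^B$. Its *variable* is $y=y_j(C)$ and its *signature* is $\xi=(y,S)$. The vertices of $G$ are all sequences $(X_1,\dots,X_D)$ of blocks.

There is an arc $(X_1,\dots,X_D)\to(X_1',\dots,X_D')$ at *level* $i$ if the first $i-1$ blocks agree and one of the following holds:

- $\omega_i\to\omega_i'$ is a wait or a reset;
- $\omega_i\to\omega_i'$ is a drop at $(j,q)$, both $i$-th pointers equal $j$, $S_i(q)\ne S_i'(q)$, and $\xi_l=\xi_l'$ for all $l>i$.

The level is the first position at which the endpoints differ. Only resets lower the clock, and they change at least two weights, whereas the other moves change at most one. Hence $G$ is oriented. Its number of vertices satisfies
$$\log N=D\big(\log|\mathcal C|+(JB+1)\log M+\log J+B\log2\big)=O\big(d(d+\log s)\log^5d\big).$$
Listing the arcs obeys the stated time bound. If necessary, take disjoint copies to obtain at least $s$ vertices; this preserves both conclusions.

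**Satisfiable case.** Let $\ell$ satisfy all constraints. Give each vertex the color $\bigoplus_{i}S_i(\ell(y_i))$, where $y_i$ is the variable of block $i$. Give each state the height
$$\phi(C,c,\tau)=M\sum_{j=1}^Jc\big(j,\ell(y_j(C))\big)+\tau .$$

Consider an arc at level $i$. A wait increases $\phi(\omega_i)$. A reset increases it by at least $M-(M-1)$. A drop at $(j,q)$ increases it if $q\ne\ell(y_j(C))$. If $q=\ell(y_j(C))$, exactly the $i$-th bit of the parity changes, so the endpoints have different colors.

Every arc within a color class thus increases $(\phi(\omega_1),\dots,\phi(\omega_D))$ lexicographically. Both classes are acyclic.

**Unsatisfiable case.** Let $I$ have density at least $e^{-d}$. We find a cycle in $I$. Let $P$ be uniform on $I$ and $U$ uniform on all vertices, so that $\mathrm{KL}(P\|U)\le d$.

*Step 1: choosing a level.* We select a coordinate by the chain rule, as in Raz (1998). Put $\zeta_i=(S_i,\xi_{>i})$. Lemma 3 gives
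$$\sum_i\Delta(y_i\mid X_{<i})\le d,\qquad \sum_i\Delta(\omega_i,j_i\mid X_{<i},y_i,\zeta_i)\le d, \tag{1}$$
and, for each $i$,
$$\Delta(S_i\mid X_{<i},y_i,\xi_{>i})\le d. \tag{2}$$
For the first sum, reveal $y_1,X_1,y_2,X_2,\dots$ in order. For the second, reveal all signatures and then $(\omega_1,j_1),(\omega_2,j_2),\dots$. For (2), reveal the conditioning variables and then $S_i$.

Fix a level $i$ at which the two terms in (1) sum to at most $2d/D=2\eta^2$. Write $\Pi=X_{<i}$ and $\xi^+=\xi_{>i}$, and omit the index $i$ elsewhere. Let $\nu_{\Pi,y}$ be the $P$-law of $\zeta=(S,\xi^+)$ given $(\Pi,y)$. When $P(\Pi,y)=0$, use the $U$-law of $\zeta$ instead.

Define a law $Q$ of $(\Pi,\omega,j,\zeta)$ as follows. Draw $\Pi$ from $P$. Draw $(\omega,j)$ uniformly and independently, which determines $y$. Then draw $\zeta$ from $\nu_{\Pi,y}$. Equivalently,
$$Q=P(\Pi)\,U(y)\,\nu_{\Pi,y}(\zeta)\,U(\omega,j\mid y).$$
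Under $U$, the pair $(\omega,j)$ is independent of $(\Pi,\zeta)$. Therefore, on these variables,
$$\mathrm{KL}(P\|Q)=\Delta(y\mid\Pi)+\Delta(\omega,j\mid\Pi,y,\zeta)\le2\eta^2,$$
and $\mathrm{TV}(P,Q)\le\eta$.

*Step 2: good states.* Let
$$\kappa(\Pi,y)=B\log2-H(S\mid\xi^+)\ge0,$$
with Shannon entropy computed under $\nu_{\Pi,y}$. By (2), $\mathbb E_P\kappa\le d$.

Call $(\Pi,\omega,j,\zeta)$ *bad* if it has $P$-probability zero or if $\kappa(\Pi,y)>d/\eta$. A tuple that is not bad comes from a vertex of $I$. Markov's inequality gives $P(\text{bad})\le\eta$, so $Q(\text{bad})\le2\eta$. Fix a prefix $\Pi$ with $Q(\text{bad}\mid\Pi)\le2\eta$.

Call a state $\omega$ *good* if $Q(\text{bad}\mid\Pi,\omega,j)\le1/4$ for every $j$. Since $(\omega,j)$ is uniform under $Q$, the fraction of states that are not good is at most $4J\cdot2\eta=1/4$. Every variable $y$ in the constraint of a good state has $\kappa(\Pi,y)\le d/\eta$.

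*Step 3: lists.* If $\kappa(\Pi,y)\le d/\eta$, define
$$\Lambda_y=\{q\in[B]:\ \log2-H(S(q)\mid\xi^+)>1/32\},$$
again under $\nu_{\Pi,y}$. Otherwise put $\Lambda_y=\emptyset$. By subadditivity of entropy, the nonnegative deficits in this definition sum to at most $\kappa(\Pi,y)$. Hence
$$|\Lambda_y|\le32d/\eta=2^{10}Jd\le B/8 .$$

By Lemma 5, the lists miss at least half of the constraints. At most a quarter of all states are not good, so some missed constraint $C$ has at least half of its states good. Fix this $C$, and let
$$F=\{(j,q):q\notin\Lambda_{y_j(C)}\}.$$
Then $|F|\ge2$, and for each $\alpha\in\mathrm{Sat}(C)$ the set $F$ contains some $(j,\alpha_j)$.

*Step 4: lifting drops to arcs.* Let $\omega\to\omega'$ be a drop at $(j,q)\in F$ between good states with constraint $C$. Put $\nu=\nu_{\Pi,y_j(C)}$.

By Pinsker's inequality, the law of $(\xi^+,S(q))$ under $\nu$ is within $1/8$ in total variation of the law of $\xi^+$ paired with an independent fair bit. It is thus within $1/4$ of the law of $(\xi^+,1-S(q))$. We can therefore couple $\zeta,\zeta'$, each with law $\nu$, so that with probability at least $3/4$ they have the same later signatures and $S(q)\ne S'(q)$.

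Each of $(\Pi,\omega,j,\zeta)$ and $(\Pi,\omega',j,\zeta')$ is bad with probability at most $1/4$. With positive probability, the coupling succeeds and neither is bad. Hence $I$ contains an arc whose endpoints have prefix $\Pi$ and have $i$-th states $\omega$ and $\omega'$.

*Step 5: closing the cycle.* By Lemma 6, there is a path of good states with constraint $C$ that drops once at each entry of $F$ and waits between consecutive drops. Lift each drop to an arc in $I$ by Step 4.

Wait arcs impose no condition on pointers, tables or later blocks. So the head of each lifted arc has an arc to the tail of the next. The last state of the path has a later clock than the first, and its weights are smaller exactly on $F$. Moving from the last state to the first is therefore a reset, which also imposes no further condition. We obtain a closed directed walk in $I$, so $I$ is not acyclic. ∎

### B.3 Proof of Lemma 1

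(1) Let $V_0,V_1$ be the acyclic classes. Choose an injection $r$ from the vertices to $[N]$ that increases along arcs inside $V_1$ and decreases along arcs inside $V_0$. Assign each product a score:

| Product | Score |
|---|---|
| filler of $v$ | $2r(v)$ |
| copy of an arc $v\to w$ inside one class | $r(v)+r(w)$ |
| copy of an arc from $V_1$ to $V_0$ | $2N+1$ |
| copy of an arc from $V_0$ to $V_1$ | $1$ |

At $v\in V_1$, outgoing arcs score above the fillers of $v$ and incoming arcs score below them. At $v\in V_0$, the reverse holds. Set
$$u^+=1+\frac{\text{score}}{2N+2},\qquad u^-=3-u^+ .$$

Both vectors lie in $(1,2)^n$. For either type, the utility-to-price ratio exceeds $4$ for products on sale and is below $8/3$ for the others. Two unequal utilities differ by a factor greater than $1+\rho$, so sale prices cannot reverse their order. Fillers of $v$ have equal utility and are ordered by price.

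The program is solved greedily by ratio. Thus $u^+$ buys the out-bundle on $V_1$ and the in-bundle on $V_0$, and $u^-$ does the opposite.

(2) Let $\mu(e)$ be the median of $u$ over the $2k-1$ copies of arc $e$. Let $I_{\rm out}$ contain the vertices at which $\mu(e)>\mu(e')$ for every outgoing $e$ and incoming $e'$. Define $I_{\rm in}$ by the reverse strict inequality. Both sets are acyclic, because $\mu$ would be strictly monotone around a cycle.

Suppose $v\notin I_{\rm out}$. Choose an outgoing $e$ and an incoming $e'$ with $\mu(e)\le\mu(e')$. Pair the $k$ lowest-utility copies of $e$ with the $k$ highest-utility copies of $e'$. Each pair $(g,g')$ has $u_g\le u_{g'}$.

If $u$ explains the out-bundle, then $u_g>0$ and $u_g/a_g\ge u_{g'}/a_{g'}$, so $a_g\le a_{g'}$. These $k$ price events are independent, and each has probability $1/2$. Hence $u$ explains the out-bundle at $v$ with probability at most $2^{-k}$. The same argument applies to in-bundles, giving
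$$\mathrm{Acc}_G(u)\le\frac{|I_{\rm out}|+|I_{\rm in}|}{2N}+2^{-k}.$$
Output the larger set. ∎

### B.4 Proof of Theorem 1

Given $\varphi$, construct $G$ by Theorem 2 and its market with $k=2d$. Let $\epsilon$ be the guaranteed accuracy. We choose $d$ so that, for large $s$,
$$8e^{-d}\le\epsilon . \tag{3}$$
In part 2, a constant $d$ suffices, and $n$ is polynomial in $s$. In part 1, take $d=\lceil\log s\rceil$. Then $n\ge s$ and $\log n=O(d^2\log^5d)$. Hence $\log(1/\epsilon_n)=O(d/\sqrt{\log d})$, which gives (3).

Run the estimator, up to its time bound, on samples from $\mathcal L_G$. Rounded samples can be generated with exponentially small total variation error by drawing polynomially many extra digits. Apply Lemma 1(2) to the output, and *accept* if the resulting acyclic set has density at least $e^{-d}$.

This test never accepts an unsatisfiable formula. Since $2^{-k}\le e^{-d}$, inequality (3) shows that it accepts whenever $\mathrm{Acc}_G(\hat u)\ge\epsilon/4$.

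If $\varphi$ is satisfiable, Lemma 1(1) gives $\mathbb E[\mathrm{Acc}_G(\hat u)]\ge\epsilon$. The test then accepts with probability at least $\epsilon/2$, allowing for the sampling error. Repeating it $O(1/\epsilon)$ times decides satisfiability with one-sided error in the claimed time. ∎

### B.5 Proof of Corollary 1

Take $G$ with $d=\lceil\log s\rceil$, so that $e^{-d}\le\epsilon_N$ for large $s$. Use one product and one observation per vertex. Observation $v$ has bundle $e_v/2$ and budget $a_v/2$. Its prices are $a_v=(1+1/(2N))/4$, $a_w=1/4$ for out-neighbors $w$ of $v$, and $a_w=1$ otherwise.

Given an acyclic set, assign its products distinct utilities from $\{1+l/N:0\le l<N\}$, decreasing along arcs. Assign $-1$ to the other products. For each $v$ in the set, product $v$ has the uniquely largest ratio in observation $v$, so that observation is explained. This proves the first case.

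For an arc $v\to w$, the bundle $e_w/2$ costs strictly less than the budget in observation $v$. If $e_v/2$ is optimal there for a strictly increasing function $f$, then $f(e_v/2)>f(e_w/2)$. The observations that $f$ makes optimal thus form an acyclic set, which proves the second case. ∎

## Appendix C. Proof of Section 4

We prove Theorem 3 by hiding one instance among many that are supplied as advice. This device is familiar from instance compression (Drucker 2015).

Fix the length $s$, and choose $d$ and $k$ as in B.4. Pad the market of every formula of length $s$ to a common number $n_0$ of products. The added products are never on sale and have utility $1$ for both types. Put $m=\lceil n_0^{1/\gamma}\rceil$ and $n=mn_0$. Then
$$m\ge n^{1-\gamma}\ge h^2T .$$
Since $\log n=O(\log n_0)$, inequality (3) still holds for large $s$.

Given satisfiable formulas $\varphi_1,\dots,\varphi_m$, place their markets side by side as *departments*. Each observation selects a uniform department and draws its prices and budget as in Section 3. All other prices are uniform on $[3/4,1]$. Concatenate the vectors $u^+$ from Lemma 1, and likewise the vectors $u^-$. Give the two types shares $(1\pm h)/2$.

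This market satisfies Assumption 1. All purchases lie in the selected department, so accuracy is the average of the $m$ departmental accuracies.

Let $\Phi$ be any nonempty set of satisfiable formulas of length $s$, and draw the $\varphi_i$ independently and uniformly from $\Phi$. Some department $i$ has expected accuracy at least $\epsilon$. Let $G$ be its graph, and evaluate $\mathrm{Acc}_G$ on the restriction of $\hat u$ to its products. Since $1+h\le2$, the departmental accuracy is at most $2\mathrm{Acc}_G(\hat u)$. Therefore the event
$$E=\{\mathrm{Acc}_G(\hat u)\ge\epsilon/4\}$$
has probability at least $\epsilon/4$.

Call this experiment $\mathbb P_h$. Let $\mathbb P_0$ be the same experiment with equal type shares for observations in department $i$. On the space that includes the hidden types, the likelihood ratio $L=d\mathbb P_h/d\mathbb P_0$ has one factor $1\pm h$ for each such observation. Thus
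$$\mathbb E_0L^2=(1+h^2/m)^T\le e .$$
Cauchy–Schwarz gives
$$\mathbb P_0(E)\ge\mathbb P_h(E)^2/e\ge\epsilon^2/(16e).$$

Under $\mathbb P_0$, the observations in department $i$ can be generated from $\varphi_i$ alone, using $\mathcal L_G$. All other observations are independent of $\varphi_i$. By averaging, we can fix those other observations and all random bits while preserving the success probability. Running the estimator and the acceptance test of B.4 now gives a circuit with input $\varphi_i$. It accepts at least an $\epsilon^2/50$ fraction of $\Phi$, allowing for the sampling error, and it accepts no unsatisfiable formula.

Start with all satisfiable formulas of length $s$, remove the accepted ones, and repeat. There are at most $2^s$ formulas, so $O(s/\epsilon^2)$ circuits cover them all. Their disjunction decides satisfiability. Its size is quasi-polynomial in part 1 and polynomial in part 2. ∎

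## Appendix D. Proof of Propositions 1 and 2

Whether $u$ explains a fixed observation depends only on the signs of the linear forms $u_i$ and $u_ia_j-u_ja_i$. For $T$ observations there are at most $n^2T$ such forms. By the standard bound on faces of a hyperplane arrangement, they have at most $(2n^2T+1)^n$ sign patterns. Lemma 4 shows that, with probability at least $1-1/T$, the empirical and true accuracies of all $u$ differ by $O(\sqrt{n\log(nT)/T})$. Proposition 1 follows because $\mathrm{Acc}(u^*)\ge1-\delta$.

For Proposition 2, almost surely neither type has tied ratios and no subset of the prices sums to the budget. So anchors are well defined, and Algorithm 1 keeps at least $T/(n+1)$ observations.

Every point of a box explains its observation. The box also contains the customer's own utility, rescaled to $u_m=1$ if $m\ge1$. Boxes from the same type therefore intersect, and the graph is bipartite.

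Within either class of any two-coloring, the boxes intersect pairwise. Finitely many pairwise intersecting intervals have a common point, so these boxes have a common point, found one coordinate at a time. The output explains at least $T/(2n+2)$ observations, and the uniform bound above completes the proof. ∎
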